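# Keeping Up with Actual Expert Performance in Reactive Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

An experts algorithm leaves a record of the average reward each expert earned while it was being followed. De Farias and Megiddo showed by example that their exploration-exploitation method can fall behind the best entry of this record infinitely often. We ask how far behind *every* algorithm must fall if it never stops trying any of its $r$ experts.

For rewards in $[0,1]$, the least lag that can be guaranteed at all late stages is exactly $(\sqrt r-1)/(\sqrt r+1)$. More generally, we characterize the attainable comparisons with individual experts. We determine the long-run reward that each comparison costs, and give a method that pays no more. An algorithm that learns the best expert has no nontrivial guarantee on its lag. The picture changes if the bound need only hold with high probability at each given stage. The least lag is then $(\sqrt r-1)/(2\sqrt r)$, and it is $1/2$ for algorithms that learn. Finally, we identify the exploration schemes under which the original method keeps up with the second-best expert.

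**Keywords:** Experts algorithms, reactive environments, empirical averages, minimax bounds, play-the-winner rule.

## 1. Introduction

A firm assigns each day's job to one of several contractors. It reports how well each contractor has done on the jobs it received, and how well the firm has done overall. A reader of the report will ask why the overall figure is worse than that of the best contractor. This comparison needs no estimate of what would have happened under other assignments. It therefore makes sense even in a reactive environment, where today's assignment changes tomorrow's conditions. We call the difference between the two figures the *lag*.

These figures drive the Exploration-Exploitation Experts method (EEE) of de Farias and Megiddo (2006). Their Theorem 1 compares EEE with the *lowest* value taken by an expert's average over a long window of the past. Their Example 1 shows that the current value cannot be used instead, since a suitable opponent makes the lag of EEE exceed a constant infinitely often. The example concerns one algorithm, and leaves open whether another could avoid the lag. An algorithm that follows a single expert forever does so vacuously, so we consider *persistent* algorithms, which follow every expert infinitely often.

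**A late improvement.** Suppose two experts both earn nothing for $t$ stages. One of them has been followed at most $t/2$ times. From then on, that expert earns 1 whenever it is followed, while the other still earns nothing. When it has collected $xt/2$, its average is at least $x/(1+x)$ and the agent's is at most $x/(2+x)$. A persistent agent must pass through $x\approx\sqrt2$, where the difference is $3-2\sqrt2$.

This number appears in Robbins (1952), as the largest long-run loss of the win-stay, lose-shift rule on two coins with fixed biases. We show that it is the minimax lag for two experts, over all persistent algorithms and all environments. Table 1 gives the answer for any number of experts, in two senses, with and without the requirement to learn the best expert.

| Sense in which the lag is bounded | Persistent | Persistent and learning |
|---|---|---|
| At all late stages, almost surely | $\dfrac{\sqrt r-1}{\sqrt r+1}$ | $1$ |
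| At a given stage, with probability tending to one | $\dfrac{\sqrt r-1}{2\sqrt r}$ | $\dfrac12$ |

Table 1: The least lag that can be guaranteed with $r$ experts.

Our main result is the exact tradeoff between lag and long-run reward that joins the two entries of the first row. The upper bounds in the table hold in arbitrary reactive environments and use only the rewards received. The lower bounds already hold for reward sequences fixed in advance, even if the agent observes all rewards.

Other work on reactive environments bounds regret against an expert's value or counterfactual reward (Poland and Hutter, 2005; Arora et al., 2012; Azar et al., 2013), or shows when this is impossible (Loftin and Oliehoek, 2022). Regret over selected subsets of stages (Lehrer, 2003) evaluates both competitors on the same stages. The lag compares averages over different stages, so these results do not control it. Mannor and Shimkin (2008) found a different ratio benchmark to be unattainable in games with variable stage duration. To our knowledge, the example of de Farias and Megiddo and the calculation of Robbins are the closest earlier results.

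Section 2 sets out the model and a new method. Sections 3 and 4 treat almost sure guarantees and their cost. Section 5 treats guarantees that hold with high probability, and section 6 returns to EEE. Proofs are in the appendices.

## 2. The Guarded Exploitation Method

At each stage $s=1,2,\ldots$ the agent follows one of $r\ge2$ experts. It receives a reward in $[0,1]$ determined by its action and the state of the environment. States and recommendations may be random and may depend on the whole history.

Let $S_e(s)$ be the number of stages up to $s$ in which expert $e$ was followed. Its *gain* $G_e(s)$ is the total reward in those stages, and its *loss* is $F_e=S_e-G_e$. Its average is $M_e=G_e/S_e$, with $M_e=0$ if $S_e=0$. Write
$$G=\sum_eG_e,\qquad F=\sum_eF_e,\qquad G_{-e}=G-G_e,\qquad M(s)=G(s)/s .$$
The lag is $D(s)=\max_eM_e(s)-M(s)$.

We use two notions from de Farias and Megiddo (2006). Fix $\tau\in(0,1]$, and consider the expected average reward from following $e$ for $n$ stages after a given history. The *value* $\mu_e$ is the supremum of the numbers $\mu$ for which, for some $c$, this expectation is at least $\mu-c/n^\tau$ for all histories and all $n$. The environment is *flexible* if, for some $c$, the expectation is always within $c/n^\tau$ of $\mu_e$, for every $e$.

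A *reward sequence* is an environment whose states are vectors $b\in[0,1]^r$ fixed in advance, and in which expert $e$ plays action $e$ and earns $b_e$. A sequence that is eventually equal to $b$ is flexible, with $\mu_e=b_e$.

**Definition 1** *An algorithm is* persistent *if, in every environment, it almost surely follows every expert infinitely often. It* learns *if $\liminf_s M(s)\ge\max_e\mu_e$ almost surely in every flexible environment.*

**Definition 2** *A* target *is a tuple $f=(f_1,\ldots,f_r)$ of continuous nondecreasing functions on $[0,1]$ with $0\le f_e(m)\le m$. An algorithm* meets *$f$ if, in every environment, almost surely,*
$$\liminf_{s\to\infty}\,\big[M(s)-f_e(M_e(s))\big]\ge0\qquad(e=1,\ldots,r).$$

Thus $\limsup_sD(s)\le\gamma$ corresponds to $f_e(m)=(m-\gamma)_+$.

Write $\omega(m)=m/(1-m)$, so that $\omega(M)=G/F$. Suppose expert $e$ begins to earn 1 at every stage and is followed exclusively. Its average reaches $m$ when its gain is $\omega(m)F_e$, and at that point $\omega(M)=(G_{-e}+\omega(m)F_e)/F$. To be ready for such a run, we keep $F_e$ at least as large as $H_e(F,G_{-e})$, where
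$$H_e(x,z)=\sup_{0<m<1}\frac{\big(\omega(f_e(m))\,x-z\big)_+}{\omega(m)}\qquad(x,z\ge0).$$
Put $h_e(z)=H_e(1,z)$ and $w_e=h_e(0)$. The *deficit* of expert $e$ is $\Delta_e=H_e(F,G_{-e})-F_e$.

Like EEE, the method works in phases. **The $k$-th phase given to an expert lasts $k$ stages.**

**The Guarded Exploitation Method (GEM).** In phase $i=1,2,\ldots$, apply the first rule that fits.

1. **Exploration.** If $i=2^k$ for an integer $k$, follow the expert $e\equiv k\pmod r$.
2. **Guard.** If some deficit is positive, follow an expert with the largest deficit.
3. **Exploitation.** Follow an expert with the largest $M_e$.

## 3. Performance Bounds at All Late Stages

The number $w_e$ is the share of the total loss that the comparison with expert $e$ may claim. The only obstacle to meeting a target is that these claims may sum to more than one.

**Theorem 3** *Some persistent algorithm meets $f$ if and only if*
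$$\sum_{e=1}^r w_e=\sum_{e=1}^r\ \sup_{0<m<1}\frac{\omega(f_e(m))}{\omega(m)}\le1 .\tag{1}$$
*When (1) holds, GEM meets $f$.*

**Corollary 4** *Let $\gamma^{(1)},\ldots,\gamma^{(r)}\in[0,1]$. A persistent algorithm can guarantee $\limsup_s[M_e(s)-M(s)]\le\gamma^{(e)}$ almost surely for all $e$ if and only if*
$$\sum_e\left(\frac{1-\gamma^{(e)}}{1+\gamma^{(e)}}\right)^2\le1 .$$
*In particular, the least almost sure bound on $\limsup_sD(s)$ is*
$$\gamma_r=\frac{\sqrt r-1}{\sqrt r+1}.$$

**Example 1** At every stage, follow an expert with the least loss. For binary rewards this is the least-failures rule (Kelly, 1981), a form of Robbins's rule. Losses never differ by more than 1, so Lemma 12 below gives $D(s)\le\gamma_r+(r-1)/s$ on every play. The rule is therefore minimax for the lag. However, it keeps spending a fixed fraction of its time on useless experts, and we will see that it spends more than is necessary.

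## 4. The Tradeoff Between Lag and Value

Assume (1), and fix an expert $j$ with $\sum_{e\ne j}w_e<1$. This condition is automatic if $f_j$ is not identically zero, or if all the $f_e$ coincide. For $v\in(0,1)$, let
$$\psi(z)=\frac z{\omega(v)}+\sum_{e\ne j}h_e(z)-1 .\tag{2}$$
This function is convex and continuous, with $\psi(0)<0\le\psi(\omega(v))$. It therefore has a unique zero $z^*$, where it changes sign. Define $g_j(v)$ by $\omega(g_j(v))=z^*$. Then $g_j$ is continuous and $g_j(v)\le v$.

The next theorem shows that GEM is optimal for every value of $v$ at once.

**Theorem 5** *Under these assumptions:*

*(i) On every play of GEM with $\liminf_sM_j(s)\ge v$, we have $\liminf_sM(s)\ge g_j(v)$.*

*(ii) Suppose a persistent algorithm meets $f$, and let $g_j(v)<x<1$. Then there is a reward sequence, eventually paying $v$ to expert $j$ and $0$ to the others, on which $\liminf_sM(s)<x$ with positive probability.*

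**Corollary 6** *Let $\gamma_r\le\gamma\le1$ and $w=\big(\frac{1-\gamma}{1+\gamma}\big)^2$. The least $\delta$ for which a persistent algorithm guarantees, almost surely in every environment,*
$$\limsup_sD(s)\le\gamma\qquad\text{and}\qquad\liminf_sM(s)\ge\max_e\mu_e-\delta$$
*is*
$$\delta_r(\gamma)=\max_{0\le q\le w}\ \frac{(r-1)q}{1-(r-1)q}\left[1-\Big(\sqrt q+\sqrt{\gamma(1-q)}\Big)^2\right].$$
*The answer is the same if the second guarantee is required only in flexible environments.*

We have $\delta_r(\gamma)>0$ for every $\gamma<1$. Hence no persistent algorithm that learns, EEE included, can guarantee a lag below 1 at all late stages. The cost of a lag guarantee is nevertheless small at first: for fixed $r$,
$$\delta_r(\gamma)\sim\frac{r-1}{27}(1-\gamma)^3\qquad(\gamma\to1).$$

**Example 2** With two experts, Robbins's rule has the optimal lag $0.172$ and can fall short of the best value by the same amount. GEM has the same lag and falls short by at most $\delta_2(\gamma_2)\approx0.088$. If a lag of $1/2$ is allowed, the shortfall drops below $0.009$.

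## 5. Performance Bounds with High Probability

Theorem 1 of de Farias and Megiddo (2006) bounds the probability of poor performance at one given time. In that spirit, say that an algorithm has *lag at most $\gamma$ in probability* if $\Pr(D(s)>\gamma+\epsilon)\to0$ for every $\epsilon>0$ and every environment.

The agent can now set aside an expert with a low average and retry it at unpredictable times. It cannot set aside an expert with a high average, because the others may stop earning. Balancing these two cases gives different constants.

**Theorem 7** *The least lag in probability of a persistent algorithm is*
$$\kappa_r=\frac{\sqrt r-1}{2\sqrt r}.$$
*For persistent algorithms that learn, it is $1/2$ for every $r\ge2$.*

Both bounds are attained with the phase lengths of section 2. For $k\ge1$, draw $J_k$ independently and uniformly from $\{k^2,\ldots,(k+1)^2-1\}$. Phase $2^{J_k}$ explores the expert $e\equiv k\pmod r$. All other phases use one of the following rules, with ties going to the lowest index.

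- **Rule A (lag $\kappa_r$).** Among the experts with $M_e>\kappa_r$, follow the one with the least loss. If there are none, follow the expert with the *greatest* loss.
- **Rule B (lag $1/2$, learns).** Follow the expert with the largest average if that average exceeds $1/2$, if this is the first phase, or if the preceding phase was an exploration. Otherwise, keep the expert of the preceding phase.

We leave open the tradeoff between these two endpoints, and the least possible *expected* lag.

## 6. Exploration Schemes and the Second-Best Expert

In phase $i$, EEE follows a uniformly random expert with probability $p_i$, and otherwise an expert with the largest average. We use the phase lengths of section 2 and put $Z(i)=\sum_{j\le i}p_j$. Let $Y(s)$ be the second largest of $M_1(s),\ldots,M_r(s)$. Although EEE can trail one expert by almost the whole range of rewards, it need not trail two at once.

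**Theorem 8** *Let $r\ge3$ and $Z(i)\to\infty$. EEE satisfies $\liminf_s[M(s)-Y(s)]\ge0$ almost surely in every environment if and only if $Z(2i)/Z(i)\to1$.*

The condition holds for $p_i=1/i$, the scheme of de Farias and Megiddo (2004). It fails for constant-rate exploration and for $p_i=i^{-\alpha}$ with $0<\alpha<1$, although these schemes have much better convergence bounds in their 2006 analysis.

## Appendix A. Proof of Almost Sure Results

### A.1 Preliminary Analysis

If stage $s$ belongs to phase $i$, then $(i-1)^2/(2r)\le s\le i^2$, so
$$\sqrt s\le i\le1+\sqrt{2rs}.\tag{3}$$
Every phase begun by stage $s$ therefore has length $O(\sqrt s)$. Those whose indices are powers of two have total length at most $2i=O(\sqrt s)$. During an expert's $k$-th phase, its average moves by at most $2/(k+1)$.

The function $h_e$ is convex, nonincreasing, lower semicontinuous and bounded by 1, so it is continuous on $[0,\infty)$. We have $H_e(x,z)=xh_e(z/x)$ for $x>0$, and $0\le H_e(x,z)\le x$. Thus $H_e$ is continuous, positively homogeneous and nonincreasing in $z$. Its definition also gives
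$$0\le H_e(x+\ell,z)-H_e(x,z)\le w_e\ell\qquad(\ell\ge0).\tag{4}$$

The first lemma is essentially Lemma 20 and Corollary 8 of de Farias and Megiddo (2006).

**Lemma 9** *For any persistent algorithm with the phase lengths of section 2, $\liminf_sM_e(s)\ge\mu_e$ almost surely. In a flexible environment, $M_e(s)\to\mu_e$ almost surely.*

**Proof** Let $R_k$ be the average reward in the $k$-th phase of $e$, and let $\hat R_k$ be its conditional expectation at the start of that phase. The martingale $\sum_k(R_k-\hat R_k)/k$ is bounded in $L^2$, so it converges almost surely. Kronecker's lemma gives $\sum_{k\le n}k(R_k-\hat R_k)=o(n^2)$. Moreover, $\liminf\hat R_k\ge\mu_e$, and $\hat R_k\to\mu_e$ in the flexible case. After $n$ phases of $e$, its average is $\sum_{k\le n}kR_k/\sum_{k\le n}k$. Changes within a phase tend to zero. □

**Lemma 10** *Under (1), the vector $d=((\Delta_e)_+)_e$ satisfies $\|d(s)\|_2=O(s^{3/4})$ on every play of GEM.*

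**Proof** We use a quadratic potential, as in Blackwell (1956). Consider a phase, or an initial part of one, in which expert $k$ incurs loss $\ell$. Let $c_e=w_e-\mathbf 1\{e=k\}$, so that $\|c\|^2\le2$. No $G_{-e}$ decreases, so by (4) each $\Delta_e$ increases by at most $\ell c_e$. The new vector $d'$ therefore satisfies $\|d'\|\le\|d+\ell c\|$.

In a guard or exploitation phase, $d_k=\max_ed_e$. Then (1) gives $\langle d,c\rangle\le0$, and $\|d'\|^2\le\|d\|^2+2\ell^2$. In an exploration phase, $\|d'\|\le\|d\|+\sqrt2\,\ell$. If $\ell_i$ is the loss incurred in phase $i$ up to stage $s$, induction yields
$$\|d(s)\|\le\Big(2\sum_i\ell_i^2\Big)^{1/2}+\sqrt2\sum_{i\text{ exploration}}\ell_i .$$
The first sum is at most $s\max_i\ell_i=O(s^{3/2})$, and the second is $O(\sqrt s)$. □

For the lower bounds, given levels $m_e\in(0,1)$, put
$$\lambda_e(z)=\frac{(\omega(f_e(m_e))-z)_+}{\omega(m_e)} .$$

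**Lemma 11** *Let $E$ be a nonempty set of experts, and let $b\in[0,1)^r$ vanish on $E$. Consider a persistent algorithm. Suppose there is $\eta>0$ such that, on every reward sequence eventually equal to $b$, almost surely*
$$\sum_{e\in E}\big[\lambda_e(G/F)-F_e/F\big]\ge\eta\quad\text{at all large stages.}\tag{5}$$
*Then the algorithm does not meet $f$.*

**Proof** Let $\rho=\eta\min_{e\in E}\omega(m_e)/(2r)$. We build a reward sequence in blocks.

Continue the part already built with the vector $b$. If this went on forever, we would have $F\to\infty$ and, by persistence, $M_e\to0$ for $e\in E$. Hence there is a stage $t$ at which, with probability at least $1/2$, the inequality in (5) holds, $F\ge1/\rho$, and $M_e<m_e$ for all $e\in E$. For some fixed $e\in E$, with probability at least $1/(2r)$, it is also true that the term of $e$ in (5) is at least $\eta/r$. On that event,
$$G(t)+\omega(m_e)F_e(t)\le\big(\omega(f_e(m_e))-2\rho\big)F(t).$$

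After stage $t$, pay 1 to $e$ and 0 to the others. If this went on forever, persistence would give $M_e\to1$. Let $\sigma$ be the first stage after $t$ with $M_e\ge m_e$. The quantities $F_e$ and $G_{-e}$ have not changed, $F$ has not decreased, and $G_e(\sigma)\le\omega(m_e)F_e(t)+1$. Therefore
$$\omega(M(\sigma))\le\frac{G_{-e}(t)+\omega(m_e)F_e(t)+1}{F(t)} .\tag{6}$$
On our event the right side is at most $\omega(f_e(m_e))-\rho$. It follows that $M(\sigma)\le f_e(M_e(\sigma))-\rho'$, where $\rho'>0$ does not depend on the block.

End the block at a deterministic stage so late that it contains such a violation with probability at least $1/(4r)$, and repeat. By Fatou's lemma, infinitely many blocks contain a violation with probability at least $1/(4r)$. □

### A.2 Proof of Theorem 3 and Corollary 4

Assume (1). GEM is persistent because of its exploration phases. If $0<m<1$ and $m\le M_e(s)$, then
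$$G_e\ge\omega(m)F_e\ge\omega(f_e(m))F-G_{-e}-\omega(m)\|d\| .$$
Since $F+G=s$, this implies $M(s)\ge f_e(m)-\omega(m)\|d\|/s$. Take $m=\min(M_e(s),1-\epsilon)$; the case $M_e(s)=0$ is trivial. Lemma 10 gives
$$\liminf_s\,[M(s)-f_e(M_e(s))]\ge f_e(1-\epsilon)-f_e(1).$$
Letting $\epsilon\to0$ shows that GEM meets $f$.

If (1) fails, choose the $m_e$ so that $\sum_e\lambda_e(0)>1$. On a sequence that is eventually zero, $G/F\to0$ and $\sum_eF_e/F=1$. Lemma 11 applies with $b=0$ and $E=\{1,\ldots,r\}$.

For the corollary, let $f_e(m)=(m-\gamma)_+$. For $\gamma<m<1$,
$$\frac{\omega(m-\gamma)}{\omega(m)}=1-\frac{\gamma}{m(1+\gamma-m)} .$$
This is largest at $m=(1+\gamma)/2$, which gives $w_e=\big(\frac{1-\gamma}{1+\gamma}\big)^2$. The formula also holds for $\gamma=1$. □

### A.3 Proof of Theorem 5

Write $y=\omega(v)$.

*(i)* By continuity of $g_j$, we may assume that $M_j(s)\ge v$ for all large $s$. Error terms below may depend on $v$ and on the play.

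Call an expert $e\ne j$ *held* at stage $s$ if its latest non-exploration phase, counting one in progress, is a guard phase. Call all other experts, including $j$, *free*. By A.1, an expert has been followed for only $O(\sqrt s)$ stages since its latest non-exploration phase began, or since the start if it has had none.

A late exploitation phase selects an expert whose average is at least $v$. Consequently every free expert satisfies $G_e\ge vS_e-O(\sqrt s)$, that is, $G_e\ge yF_e-O(\sqrt s)$.

Let $B(s)$ be the total loss of the held experts. Let $\beta$ be the least number in $[0,1]$ with $B(s)\le\beta F(s)+o(s)$. The infimum is attained because $F(s)\le s$. With $z=y(1-\beta)$, we obtain
$$\sum_{e\text{ free}}G_e(s)\ge zF(s)-o(s).\tag{7}$$

Suppose $e$ is held at stage $s$, and let $t\le s$ be the first stage of its latest guard phase. Its deficit was positive when that phase began, so
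$$F_e(s)\le H_e\big(F(t),G_{-e}(t)\big)+O(\sqrt s).$$
Expert $e$ is also held at stage $t$. Hence (7) gives $G_{-e}(t)\ge zF(t)-o(s)$, uniformly in $t\le s$. The function $H_e$ is homogeneous, nonincreasing in its second argument, and uniformly continuous on compact sets. Therefore
$$F_e(s)\le h_e(z)F(t)+o(s)\le h_e(z)F(s)+o(s).$$

Summing over the held experts and using the minimality of $\beta$, we get $\beta\le\sum_{e\ne j}h_e(z)$. Since $\beta=1-z/y$, this says that $\psi(z)\ge0$, so $z\ge z^*$. Now (7) gives $G\ge z^*F-o(s)$, which means $M(s)\ge g_j(v)-o(1)$.

*(ii)* Suppose instead that $\liminf M\ge x$ almost surely on every such sequence. Fix $z'\in(z^*,\omega(x))$. Since $\psi(z')>0$, we can choose the $m_e$ so that
$$\tilde\psi(z)=z/y+\sum_{e\ne j}\lambda_e(z)-1$$
is positive at $z'$. This function is convex and negative at 0, so $\tilde\psi(z)\ge\tilde\psi(z')$ for all $z\ge z'$.

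On each of the sequences in question, $G=yF_j+O(1)$, $F\to\infty$, and almost surely $G/F\ge z'$ eventually. Thus
$$\sum_{e\ne j}\big[\lambda_e(G/F)-F_e/F\big]=\tilde\psi(G/F)+o(1)\ge\tilde\psi(z')/2$$
at all large stages. By Lemma 11, the algorithm does not meet $f$, a contradiction. □

### A.4 Proof of Corollary 6

Take $f_e(m)=(m-\gamma)_+$, and drop the subscripts of $g$ and $H$. By Theorem 5 and Lemma 9, the least $\delta$ is $\sup_v[v-g(v)]$. The lower bound uses the value guarantee only in flexible environments. If $\gamma=1$, then $g(v)=v$, so assume $\gamma<1$.

For $x\in(0,1)$, put $q=H(1-x,x)\le w(1-x)$. Multiplying the equation $\psi(\omega(x))=0$ by $1-x$ shows that $x=g(v)$ exactly when
$$v=\frac{x}{1-(r-1)q}.$$
This $v$ lies in $(0,1)$ because $(r-1)w<1$.

Substitute $a=1-m$ in the definition of $H$. Then $q$ is the least nonnegative number such that
$$1-x\le(a+\gamma)\left(1-q+\frac qa\right)\qquad\text{for all }a\in(0,1-\gamma).$$
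For $0<q\le w$, the right side is minimized at $a=\sqrt{\gamma q/(1-q)}\le(1-\gamma)/2$. Its infimum, also for $q=0$, is
$$k(q)=\Big(\sqrt q+\sqrt{\gamma(1-q)}\Big)^2 .$$
This function increases from $k(0)=\gamma$ to $k(w)=1$. Hence $q=0$ when $x\ge1-\gamma$, and otherwise $x=1-k(q)$. Substituting in $v-x$ gives the stated formula.

For the asymptotic form, put $q=(1-\gamma)^2u^2$. The expression to be maximized becomes $(r-1)(1-\gamma)^3\,[u^2(1-2u)+o(1)]$, uniformly over the allowed $u$. The maximum of $u^2(1-2u)$ for $u\ge0$ is $1/27$, at $u=1/3$. □

## Appendix B. Proof of High-Probability Results

**Lemma 12** *Let $0<L\le1$ and $C\ge0$. Suppose that at stage $s$ we have $S_e>0$, $M_e\ge1-L$, and $F_k\le\min(LS_k,F_e)+C$ for all $k\ne e$. Then $M_e-M\le L\gamma_r+(r-1)C/s$.*

**Proof** Let $a=1-M_e\le L$ and $q=S_e/s$. Summing each of the two bounds on $F_k$ gives
$$1-M-\frac{(r-1)C}s\le\min\{L-(L-a)q,\ raq\}\le\frac{raL}{L+(r-1)a}.$$
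The last expression is the value where the nonincreasing and nondecreasing terms cross. With $x=a/L$, subtracting $a$ from it leaves
$$L\left[\frac{rx}{1+(r-1)x}-x\right].$$
The bracket is concave, and has maximum $\gamma_r$ at $x=1/(\sqrt r+1)$. □

### B.1 Upper Bounds in Theorem 7

Both algorithms are persistent. Fix $\eta\in(0,1)$. By (3), the phases that meet the stages in $[\eta s,s]$ have indices in $[\sqrt{\eta s},\,1+\sqrt{2rs}]$. This interval contains a bounded number of powers of two, and each is an exploration phase with probability tending to zero. So, with probability tending to one, the last exploration stage $t\le s$ satisfies $t<\eta s$. We work on this event. Let $C=\eta s+O(\sqrt s)$ bound both $t$ and the length of every phase begun by stage $s$.

*Rule A.* Only an expert $e$ with $M_e(s)>\kappa_r$ can cause a lag above $\kappa_r$. Fix such an expert. There are two cases.

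Suppose first that the greatest-loss clause was used after $t$. At its first use, all averages were at most $\kappa_r$. The chosen expert keeps the greatest loss and is the only one that can exceed $\kappa_r$, so it is followed through stage $s$. It must be $e$, and $F_k\le F_e$ for all $k$.

Suppose next that the clause was not used. Then $e$ had average above $\kappa_r$ at the start of every phase after $t$, since otherwise its average would have stayed frozen at or below $\kappa_r$. Each expert chosen after $t$ thus had loss at most that of $e$ when chosen. Each other expert has loss at most $t$. So $F_k\le F_e+C$ for all $k$.

In both cases, an expert $k\ne e$ either has $S_k\le t$ or began its latest phase with $M_k>\kappa_r$. Therefore $F_k\le(1-\kappa_r)S_k+C$. Lemma 12 gives
$$M_e-M\le(1-\kappa_r)\gamma_r+rC/s=\kappa_r+r\eta+o(1).$$

*Rule B.* If no average exceeds $1/2$ at stage $s$, then $D(s)\le1/2$. Suppose $M_e(s)>1/2$. If all averages were at most $1/2$ at the start of some phase after $t$, then the expert chosen in that phase is followed through stage $s$, and must be $e$. Hence an expert $k\ne e$ is chosen after $t$ only when $M_k>1/2$. Every expert therefore satisfies $G_k\ge S_k/2-C$. It follows that $M(s)\ge1/2-rC/s$, and $D(s)\le1/2+r\eta+o(1)$.

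Since $\eta$ is arbitrary, both lag bounds follow.

It remains to show that Rule B learns. In a flexible environment, Lemma 9 implies that eventually every expert with the largest average has the largest value. From the next exploration on, Rule B selects only such experts. Exploration occupies $O(\sqrt s)$ stages, so $M(s)\to\max_e\mu_e$ almost surely. □

### B.2 Lower Bounds in Theorem 7

Fix a small $\eta>0$. We again build a reward sequence in blocks. Each block pays a constant vector until a late stage $t$, and then pays 1 to one expert $e$ and 0 to the others. Let $\sigma$ be the first stage after $t$ at which $M_e$ reaches a level $m$.

*Persistent algorithms.* Put $\gamma^*=\kappa_r$ and $m=1/2+\kappa_r$, and pay $\kappa_r$ to every expert until $t$. By persistence, all averages tend to $\kappa_r$ as $t\to\infty$. Choose $e$ so that $F_e(t)\le F(t)/r$ with probability at least $1/r$. When this holds and $M_e(t)<m$, inequality (6) gives
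$$\omega(M(\sigma))\le\Big(1-\frac1r\Big)\omega(\kappa_r)+\frac{\omega(m)}r+o(1)=\frac{(\sqrt r-1)^2+(2\sqrt r-1)}r+o(1)=1+o(1).$$
So $M(\sigma)\le1/2+o(1)$.

*Algorithms that learn.* Put $\gamma^*=1/2$, $m=1-\eta$ and $e=2$. Until $t$, pay $1/2+\eta$ to expert 1 and $1/2$ to the others. Persistence gives $M_e(t)\to1/2$, and learning forces $S_e(t)/t\to0$, almost surely. By (6), $M(\sigma)\le1/2+\eta+o(1)$.

In either case, for large $t$, with probability at least $1/(2r)$,
$$\gamma^*-\eta\le M_e(t)<m\qquad\text{and}\qquad M_e(\sigma)-M(\sigma)\ge\gamma^*-3\eta .$$

We now pass from $\sigma$ to a deterministic stage. After $t$, the average $M_e$ is nondecreasing. Before $\sigma$, the total gain is at most $(1+\omega(m))t$. Let $T=\lceil(1+\omega(m))t/\eta\rceil$.

- If $\sigma>T$, then $M(T)\le\eta$, so $D(T)\ge\gamma^*-2\eta$.
- If $\sigma\le T$, then $M(s)\le M(\sigma)+\eta$ throughout $[\sigma,\sigma+\eta t]$, so $D(s)\ge\gamma^*-4\eta$ there.

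Consider $T$ together with the multiples of $\lfloor\eta t\rfloor$ in $[t,T+\eta t]$. There are at most $K$ such stages, where $K$ depends only on $r$ and $\eta$. At one of them, $D\ge\gamma^*-4\eta$ with probability at least $1/(2rK)$. End the block there and repeat. On the resulting sequence,
$$\limsup_s\Pr\big(D(s)\ge\gamma^*-4\eta\big)>0 .$$
Since $\eta$ is arbitrary, no lag below $\gamma^*$ can be guaranteed in probability. □

## Appendix C. Proof of Theorem 8

Let $N_e(i)$ count the phases given to $e$ among the first $i$, and let $X_e(i)$ count those that were explorations. The strong law for independent indicators gives $X_e(i)\sim Z(i)/r$ almost surely.

*Sufficiency.* Fix $\eta\in(0,1)$. Let stage $s$ lie in phase $i$, and put $i_0=\lfloor\eta i\rfloor$. Since $Z$ is monotone, the hypothesis gives $Z(i_0)/Z(i)\to1$. Expert $e$ is thus explored $o(X_e(i_0))$ times in the phases $(i_0,i]$. Each of its phases there moves $M_e$ by at most $2/X_e(i_0)$. So any single phase in this range, and all exploration phases in it together, move each average by $o(1)$.

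An exploitation phase changes only an average that was largest at its start. It therefore cannot raise $Y$ above its value at that start. Consequently $Y\ge Y(s)-o(1)$ at the start of every phase in $(i_0,i]$. If $e$ was exploited in this range, considering its latest exploitation phase shows that $M_e(s)\ge Y(s)-o(1)$.

Every other expert has had at most $(\eta+o(1))i$ phases, and hence at most $(\eta^2+o(1))i^2$ stages. By (3), these experts together account for a fraction at most $2r^2\eta^2+o(1)$ of all stages. Hence $M(s)\ge Y(s)-2r^2\eta^2-o(1)$, and $\eta$ is arbitrary.

*Necessity.* Suppose $Z(2i)\ge(1+2c)Z(i)$ for some $c>0$ and infinitely many $i$. Put $v=c/(1+c)$. Let expert $e$ always play action $e$, so that the environment can compute phase numbers and averages from the history.

Begin a block by paying $v/2$ to expert 1 and 0 to the others. If this went on forever, we would have $M_1\to v/2$ and $M_e\to0$ for $e\ne1$, and eventually only expert 1 would be exploited. Hence
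$$N_e(i)\sim Z(i)/r\quad(e\ne1),\qquad N_1(i)\ge(1-o(1))\,i/r .$$

Choose a large $i$ with $Z(2i)\ge(1+2c)Z(i)$. During the phases $(i,2i]$, pay each of experts 2 and 3 the reward 1 while its average is below $v$, and the reward $v$ afterwards. Leave the other rewards unchanged.

The following statements hold with probability tending to one as $i$ grows. For $e=2,3$, we have $N_e(2i)\ge X_e(2i)\ge(1+c)N_e(i)$. Their numbers of stages thus grow by a factor of at least $1+c$, so both averages reach $v$. At the end of phase $2i$, we then have $Y\ge v$, and all averages are at most $v+o(1)$. Expert 1 has average $v/2+o(1)$ and accounts for a fraction at least $1/(4r^2)-o(1)$ of the stages. Therefore
$$Y-M\ge\frac v{8r^2}-o(1).$$

Repeat such blocks, taking $i$ large enough that $Y-M\ge v/(16r^2)$ at the end of each with probability at least $1/2$. By Fatou's lemma, this happens infinitely often with positive probability. □
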